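\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Fq}{\mathbb{F}_q}
\title{Multi-Access Multi-User Private Information Retrieval with Untrusted Cache Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-user private information retrieval when the cache nodes of a multi-access network are not trusted. There are $S$ servers holding $N$ files, $C$ cache nodes each storing a fraction $\mu$ of the library, and one user for each set of $L$ nodes. The users cooperate and query the servers and the nodes in one round. Any $\sigma<S$ servers together with any $\tau$ nodes must learn nothing about the demands from their queries. Each node-to-user link carries at least two files but only $o(N)$ files, so a user cannot hide its demand by copying a whole cache. We determine the optimal broadcast rate under uncoded placement as $N\to\infty$, for all values of the other parameters, with a converse that covers nonlinear delivery. We then show that coded placement changes the order of the rate. For fixed $L$ and $\mu\le 1/(2L)$, the optimal large-library rate under arbitrary placement has order $\frac{S}{S-\sigma}\min\{C,\tau+1/\mu\}^L$. For fixed $L$ and $\tau\mu\to\infty$, it is asymptotic to $\frac{S}{S-\sigma}\tau^L/L!$. Consequently, when $\tau$ is large and $C$ is much larger, uncoded placement loses a factor approaching $\mu^{-L}$. We also find the asymptotic rate for cyclic wraparound access as $\tau\mu\to\infty$.
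\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR)~\cite{Chor}, a user downloads a file from several servers, none of which may learn which file it is. In coded caching~\cite{MAN}, users store parts of a library in advance, so that one broadcast can serve many of them. Zhang \emph{et al.}~\cite{Zhang} joined the two in cache-aided multi-user PIR (MuPIR), where each user owns a cache; see also~\cite{Zhang2,PDA,Rajput}. Vaidya and Rajan~\cite{VR} moved the caches out of the users and into shared nodes. They showed that the large coding gain of multi-access caching survives privacy against the servers.

Moving the caches creates a new observer. A user reads its own cache unseen, but it has to send a request to a cache node. The links in~\cite{VR} have infinite capacity, so a user can copy everything that its nodes store. If it asks only for what it needs, it reveals its demand. Through the interference terms that it must cancel, it also reveals the demands of other users. Thus each user must either download a constant fraction of the library to obtain one file, or trust the nodes. In this paper we determine how much coding gain remains when it can do neither.

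The closest earlier work is that of Kumar \emph{et al.}~\cite{Kumar}, who consider colluding edge caches and a trusted server. They serve one user at a time and optimize a scheme with MDS-coded storage, so multicasting does not arise. Huang \emph{et al.}~\cite{Huang} charge for the use of node-to-user links, with no privacy constraint. The multi-access schemes of~\cite{Liang,Namboodiri} hide demands from other users. To our knowledge, the optimal multicast rate with privacy against cache nodes has not been studied before.

\textit{Notations}: We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. The family of $t$-subsets of $\cS$ is $\binom{\cS}{t}$, and $\binom nk=0$ for $n<k$. For queries, answers and caches, a set in a subscript collects the corresponding variables, as in $A_{\cX}=(A_s)_{s\in\cX}$.

The next two subsections recall the results against which ours should be read.

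\subsection{Private Information Retrieval}

Suppose that $N$ files are replicated on $S$ servers, any $\sigma$ of which may collude. The least download per retrieved file is $\sum_{i=0}^{N-1}(\sigma/S)^i$~\cite{SJ,SJcoll}. As $N\to\infty$ this tends to
\[
\beta=\frac{S}{S-\sigma}.
\]
If the files are stored with an $[F,k]$ Reed--Solomon code and any $\theta$ of the $F$ locations may collude, a download of $F/(F-k-\theta+1)$ suffices when $k+\theta\le F$~\cite{FGHK}.

\subsection{Multi-Access Coded Caching}

The network of Muralidhar \emph{et al.}~\cite{MKR} has $C$ cache nodes and $K=\binom CL$ users. When each node stores a fraction $t/C$ of the library, their scheme has rate $\binom{C}{t+L}/\binom Ct$ without privacy. Brunero and Elia~\cite{BE} proved this optimal under uncoded placement for $N\ge K$. The scheme of~\cite{VR} multiplies this rate by $\sum_{i=0}^{N-1}S^{-i}$. It is therefore within a factor of $2$ of the optimum under the same assumptions.

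\subsection{Our Contributions}

All results concern one-round schemes, and the lower bounds are for large libraries.
\begin{itemize}
\item Section~\ref{sec:model} adds finite links and privacy against cache nodes to the model of~\cite{VR}.
\item Section~\ref{sec:main} states the results.
\begin{itemize}
\item Theorem~\ref{thm:uncoded} gives the optimal rate under uncoded placement, up to an explicit term that vanishes as $N\to\infty$ when the links carry $o(N)$ files.
\item Theorem~\ref{thm:coded} gives a scheme with coded placement and a lower bound for every placement.
\item Theorem~\ref{thm:asym} shows that these have the same order for fixed $L$ and $\mu\le1/(2L)$, and agree asymptotically as $\tau\mu\to\infty$. It also shows that uncoded placement can lose an arbitrarily large factor.
\item Theorem~\ref{thm:cyclic} treats cyclic wraparound access.
\end{itemize}
\item Sections~\ref{sec:scheme1} and~\ref{sec:scheme2} describe the two schemes. Section~\ref{sec:converse} proves the lower bounds, and Section~\ref{sec:cyclic} proves Theorem~\ref{thm:cyclic}.
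\end{itemize}
We borrow the subset placement and grouping of~\cite{MAN,MKR}, the idea of serving linear demands~\cite{LFR}, and the polynomial queries of~\cite{FGHK}. The converse orders the users in the manner of~\cite{BE} and uses privacy to exchange demands as in~\cite{SJ}. The main new step in the scheme is to replace each multicast sum by a short vector of sums, just long enough to hide the cancellation requests. The main new step in the converse is to show that a symbol stays hidden until more than $\tau$ of the nodes storing it have been heard.

\section{System Model}\label{sec:model}

Each of $S$ servers stores independent files $W_1,\ldots,W_N$, uniform on $\Fq^B$. The designer chooses $q$ and $B$, and entropies are measured in files. There are $C$ cache nodes of size $M=\mu N$, where $0\le\mu\le1$. Let $1\le L\le C$. For each $\cK\in\binom{[C]}L$, user $\cK$ is connected to the nodes in $\cK$. We fix collusion thresholds $0\le\sigma<S$ and $0\le\tau\le C$.

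\textit{Placement Phase}: Node $c$ stores a publicly known function $Z_c$ of the files, with $H(Z_c)\le M$. The placement is \emph{uncoded} if each $Z_c$ consists of at most $MB$ symbols of the library.

\textit{Private Delivery Phase}: User $\cK$ wants $W_{d_\cK}$. From the demand vector $\bd$ and private randomness $\Theta$, independent of the files and the demands, the users jointly form a query $Q_s$ for each server and a query $P_c$ for each node. All queries are sent at once. Server $s$ broadcasts to the users a function $A_s$ of $Q_s$ and the files. Node $c$ sends each user $\cK\ni c$ a function $Y_{\cK,c}$ of $P_c$ and $Z_c$. These functions need not be linear.

For every fixed $\bd$, the links must satisfy $H(Y_{\cK,c}\mid P_c)\le D$, and correctness requires
\[
H\big(W_{d_\cK}\mid \Theta,A_{[S]},(Y_{\cK,c})_{c\in\cK}\big)=0\qquad\text{for all }\cK .
\]
Privacy requires that the distribution of $(Q_\cX,P_\cH)$ be the same for all $\bd$ whenever $\cX\subseteq[S]$, $\cH\subseteq[C]$, $|\cX|\le\sigma$ and $|\cH|\le\tau$. Equivalently, for every distribution of the demands,
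\[
I\big(\bd;\,Q_\cX,P_\cH,W_1,\ldots,W_N,Z_{[C]}\big)=0 .
\]
This protects all users, including those attached to the colluding nodes. As in~\cite{VR}, the users trust one another, the upload is not counted, and a coalition does not observe the answers of other parties.

The rate is
\[
R=\max_{\bd}\sum_{s=1}^S H(A_s\mid Q_s).
\]
Our schemes have answers of fixed length, so their stated rates also bound $\sum_sH(A_s)$. Let $R^*$ be the infimum of $R$ over all schemes, and $R_{\rm u}^*$ the infimum under uncoded placement. In a limit $N\to\infty$, the parameters $C,L,S,\sigma,\tau,\mu$ are fixed and $D$ may depend on $N$. The model of~\cite{VR} is the case $\sigma=1$, $\tau=0$, $D\ge M$.

\section{Main Results}\label{sec:main}

For integers $a\ge0$ and $t\in[0:C]$, define
\begin{equation}\label{eq:rho}
\rho_a(t)=\sum_{i=0}^{\min\{L,t\}}\binom Li\binom{L+\min\{a,t\}-i}{L}\frac{\binom{C}{t+L-i}}{\binom Ct}.
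\end{equation}
Let $\breve\rho_a$ be the lower convex envelope of the points $(t,\rho_a(t))$. Lemma~\ref{lem:count} shows that $\rho_a$ is nonincreasing and equals $K$ for $t\le a$.

\begin{theorem}\label{thm:uncoded}
Let $D\ge1$, $N\ge2K$ and $\Lambda=\sum_{j=0}^\tau\binom Cj$. Under uncoded placement,
\[
\beta\breve\rho_\tau(C\mu)-\frac{2\beta K^2\Lambda(\beta+\tau D)}{N}\;\le\;R_{\rm u}^*\;\le\;\beta\breve\rho_\tau(C\mu).
\]
The upper bound holds for every $N$. In particular, if $D=o(N)$ or $\tau=0$, then
\[
\lim_{N\to\infty}R^*_{\rm u}=\frac{S}{S-\sigma}\,\breve\rho_\tau(C\mu).
\]
\end{theorem}
\begin{proof}
The scheme is in Section~\ref{sec:scheme1} and the converse is in Section~\ref{sec:converse}.
\end{proof}

Thus, under uncoded placement, links that carry one file are asymptotically as good as any links that carry $o(N)$ files. We next remove the restriction on the placement.

\begin{theorem}\label{thm:coded}
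Let $\mu>0$.
\begin{enumerate}
\item For $t\in[C]$ and an integer $a\ge0$, let $p$ be the fraction of $t$-subsets of $[C]$ that meet $[\tau]$ in more than $a$ elements. Put $\eta=1-p-t/(C\mu)$. If $\eta>0$ and $D\ge1/\eta$, then for every $N$,
\begin{equation}\label{eq:codedup}
R^*\le\beta\rho_a(t)/\eta .
\end{equation}
\item If $D=o(N)$, then
\begin{equation}\label{eq:codedlow}
\liminf_{N\to\infty}R^*\ge\beta\sum_{m=L}^C\binom{m-1}{L-1}\big(1-(m-\tau)^+\mu\big)^+ .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The two parts are proved in Sections~\ref{sec:scheme2} and~\ref{sec:converse}.
\end{proof}

\begin{theorem}\label{thm:asym}
Let $\mu>0$ and $2\le D=o(N)$, and let $R_\infty$ be any limit point of $R^*$ as $N\to\infty$.
\begin{enumerate}
\item If $\mu\le1/(2L)$ and $\Delta=\min\{C,\tau+1/\mu\}$, then
\[
\frac12\Big(\frac{\Delta}{4L}\Big)^L\le\frac{R_\infty}{\beta}\le2(3\Delta)^L .
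\]
\item If $\tau\mu\ge6^4$ and $\delta=(\tau\mu)^{-1/4}$, then
\[
\binom\tau L\le\frac{R_\infty}\beta\le\frac{\tau^L}{L!}\cdot\frac{\big(1+\delta+(L+1)\delta^3\big)^L}{1-3\delta}.
\]
Hence, for fixed $L$, $R_\infty=(1+o(1))\beta\tau^L/L!$ as $\tau\mu\to\infty$, uniformly in $C\ge\tau$.
\item For fixed $L$, $\tau$ and $\mu$,
\[
\lim_{C\to\infty}\lim_{N\to\infty}\frac{R^*_{\rm u}}\beta=f(\mu):=\sum_{i=0}^L\binom Li\binom{L+\tau-i}{L}\Big(\frac{1-\mu}{\mu}\Big)^{L-i}.
\]
For fixed $L$ and $\mu$, we have $f(\mu)=(1+o(1))\mu^{-L}\tau^L/L!$ as $\tau\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\binom C{t+j}/\binom Ct\le\big(\frac{C-t}{t+1}\big)^j$. So~\eqref{eq:rho} and the binomial theorem give
\begin{equation}\label{eq:rhobound}
\rho_a(t)\le\binom{L+a}L\Big(\frac{C+1}{t+1}\Big)^L .
\end{equation}

1) Put $x=\tau+1/\mu$. If $C<2x$, Theorem~\ref{thm:uncoded} gives $R^*\le\beta K\le\beta(2\Delta)^L$. Otherwise $\Delta=x$, and we take $a=0$ and $t=\lfloor C/(2x)\rfloor$. The union bound gives $p\le\tau t/C$, so $\eta\ge1-tx/C\ge1/2$. Also $(C+1)/(t+1)\le2x+1\le3x$. Now apply~\eqref{eq:codedup} and~\eqref{eq:rhobound}.

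For the lower bound, let $m_0=\min\{C,\tau+\lfloor1/(2\mu)\rfloor\}$. Then $m_0\ge L$ and $m_0\ge\Delta/4$. The terms of the sum in~\eqref{eq:codedlow} with $m\le m_0$ add up to at least $\frac12\binom{m_0}L\ge\frac12(m_0/L)^L$.

2) The terms of that sum with $m\le\tau$ add up to $\binom\tau L$. For the upper bound, take
\[
t=\lceil\delta\mu C\rceil,\qquad \nu=\tau t/C\ge\delta^{-3},\qquad a=\lceil(1+\delta)\nu\rceil .
\]
For a uniform $t$-set $\cT$, the variable $|\cT\cap[\tau]|$ is hypergeometric, with mean $\nu$ and variance at most $\nu$. Chebyshev's inequality gives $p\le1/(\delta^2\nu)\le\delta$. Since $C\ge\tau$, we have $t/(C\mu)\le\delta+\delta^4$. Hence $\eta\ge1-3\delta\ge1/2$. By~\eqref{eq:rhobound},
\[
\rho_a(t)\le\frac{(a+L)^L}{L!}\Big(\frac Ct\Big)^L=\frac{\tau^L}{L!}\Big(\frac{a+L}{\nu}\Big)^L\le\frac{\tau^L}{L!}\big(1+\delta+(L+1)\delta^3\big)^L .
\]

3) By Theorem~\ref{thm:uncoded}, we must show that $\breve\rho_\tau(C\mu)\to f(\mu)$. For each $\epsilon>0$, \eqref{eq:rho} gives $\rho_\tau(t)=f(t/C)+o(1)$ uniformly for $t\ge\epsilon C$. Taking $t=\lfloor C\mu\rfloor$ proves the upper bound.

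The function $f$ is convex and decreasing on $(0,1]$ and tends to infinity at $0$. Let $\ell$ be its tangent at $\mu$, and choose $\epsilon$ with $f(\epsilon)>\ell(0)$. For $t\ge\epsilon C$ we have $\rho_\tau(t)\ge\ell(t/C)-o(1)$. For smaller $t$ and large $C$, monotonicity gives $\rho_\tau(t)\ge\ell(0)\ge\ell(t/C)$. Thus $\breve\rho_\tau(C\mu)\ge f(\mu)-o(1)$. The last claim follows from $\binom{L+\tau-i}L\sim\tau^L/L!$ and the binomial theorem.
\end{proof}

The second topology considered in~\cite{VR} has $C$ users, with user $j$ connected to nodes $j,\ldots,j+L-1$ modulo $C$. The rest of our model applies to it unchanged.

\begin{theorem}\label{thm:cyclic}
For cyclic wraparound access with arbitrary placement, let $2\le D=o(N)$ and let $R_\infty^{\rm cyc}$ be any limit point of the optimal rate as $N\to\infty$. For fixed $L$,
\[
R_\infty^{\rm cyc}=(1+o(1))\beta\tau\qquad\text{as }\tau\mu\to\infty,
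\]
uniformly in $C\ge\tau$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:cyclic}.
\end{proof}

We do not determine the optimal rate for small libraries, or the exact constant under coded placement when $\tau\mu$ is bounded. Our converse proofs do not cover users who query the nodes after hearing the broadcast.

\subsection{Comparison with the trusted cache setup of~\cite{VR}}

For $\tau=0$, \eqref{eq:rho} becomes
\[
\rho_0(t)=\binom C{t+L}\Big/\binom Ct=\prod_{j=1}^L\Big(\frac{C+1}{t+j}-1\Big)^+ .
\]
This is convex, being a product of nonnegative, nonincreasing convex functions. Theorem~\ref{thm:uncoded} therefore shows that, under uncoded placement and for $N\ge2K$, the rate of~\cite{VR} is within $2\beta^2K^2/N$ of the optimum in its own model. For fixed $C$ and $L$, its factor of $2$ can be replaced by $1+O(1/N)$.

Table~\ref{tab} shows the cost of distrusting the nodes in a small network. In a large network with small caches, the term $i=0$ dominates $f(\mu)$. Under uncoded placement the cost is then a factor $\binom{L+\tau}L$, which is $L+1$ when the nodes do not collude with each other.

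\begin{table}[h]
\centering
\caption{The limit of $R_{\rm u}^*/\beta$ for $C=8$ and $L=2$}\label{tab}
\begin{tabular}{c|ccccccccc}
$C\mu$&0&1&2&3&4&5&6&7&8\\\hline
$\tau=0$&28&7&2.5&1&0.4&0.14&0.04&0&0\\
$\tau=1$&28&19.75&11.5&5.5&2.8&1.43&0.68&0.25&0\\
$\tau=2$&28&23.05&18.1&13.15&8.2&4.86&2.93&1.75&1
\end{tabular}
\end{table}

\subsection{Comparison of coded and uncoded placement}

Fix $L$ and let $\mu\le1/(2L)$. With many nodes, $R/\beta$ has order $((\tau+1)/\mu)^L$ under uncoded placement and order $(\tau+1/\mu)^L$ under coded placement. Parts 2 and 3 of Theorem~\ref{thm:asym} show that the ratio approaches $\mu^{-L}$ when $\tau$ is large and $C$ is much larger. This ratio is unbounded even for $L=1$, where without privacy coded placement gains at most a factor $2.00884$~\cite{YMA}. For instance, let $L=1$, $C=800$, $\tau=20$ and $\mu=1/20$. The uncoded limit is about $409\beta$, while~\eqref{eq:codedup} with $t=10$ and $a=0$ gives less than $144\beta$.

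\section{Achievable Scheme in Theorem~\ref{thm:uncoded}}\label{sec:scheme1}

We begin with the network used as an example in~\cite{VR}.

\subsection{Example}

Let $C=5$, $L=3$, $\mu=2/5$, $S=2$ and $\sigma=\tau=1$. Each file has ten symbols $W_{n,\cT}$, indexed by pairs $\cT$. The column $\mathbf W_\cT=(W_{n,\cT})_{n\in[N]}$ is stored at the two nodes of $\cT$. There are $100$ requests $(\cK,\cT)$, one for each user and each pair. We group them by $\cS=\cK\cup\cT$.

The group $\cS=[5]$ has ten requests. With trusted nodes, one sum would serve all ten. But user $124$ would then ask node $4$ for $W_{d_{123},45}$, revealing $d_{123}$. We instead deliver four sums, $X=\sum_\cT G_\cT\mathbf W_\cT$ with $G_\cT\in\Fq^{4\times N}$. User $\cK$ computes $v_\cK X$, where any four of the ten rows $v_\cK\in\Fq^4$ are linearly independent.

The matrix $G_{45}$ is uniform, subject to $v_{123}G_{45}$ being the unit vector of $d_{123}$. Users $124$, $134$ and $234$ ask node $4$ for $v_\cK G_{45}\mathbf W_{45}$. Their three coefficient vectors are independent and uniform, because $v_{123},v_{124},v_{134},v_{234}$ are linearly independent. Users $145$, $245$ and $345$ split their coefficient vectors at random between nodes $4$ and $5$. So node $4$ sees only uniform vectors. The other nodes and pairs are treated in the same way.

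Each of the five groups with $|\cS|=4$ has twelve requests, for symbols that the user can reach at only one node. Three sums will serve such a group. When $|\cS|=3$, the user reaches both nodes storing the symbol and no broadcast is needed. There are $19$ sums in total, each retrieved privately from the servers at a cost of two symbols. The rate is $3.8$, against $20$ for a large library without caches.

\subsection{General Description}

We describe the delivery for linear requests and a general threshold $a\ge0$, since Section~\ref{sec:scheme2} needs both. Fix $t\in[0:C]$, and put $F=\binom Ct$ and $e=S-\sigma$. Take $q\ge\max\{S,KF\}$.

\textbf{Placement Phase}: For each $\cT\in\binom{[C]}t$, a matrix $\mathbf W_\cT\in\Fq^{J\times e}$, known to the servers, is stored at every node in $\cT$.

\textbf{Delivery Phase}: Each request $r=(\cK,\cT_0)$ comes with a row $u_r\in\Fq^J$, and user $\cK$ is to obtain $u_r\mathbf W_{\cT_0}$. The request belongs to the group $\cS=\cK\cup\cT_0$. If $|\cS|=t+L-i$, every user $\cK\subseteq\cS$ has exactly $\binom Li$ requests in that group, because $\cT_0$ consists of $\cS\setminus\cK$ and $i$ elements of $\cK$. Put
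\[
w_i=\binom Li\binom{L+\min\{a,t\}-i}L .
\]
Give each request $r$ of the group a public row $v_r\in\Fq^{w_i}$, such that any set of at most $w_i$ of these rows is linearly independent. Vandermonde rows have this property. If $w_i=0$, the rows are empty and products with them are zero.

For each $\cT\in\binom\cS t$, the users independently draw a matrix $G_{\cS,\cT}\in\Fq^{w_i\times J}$. If $i\ge1$, it is uniform. If $i=0$, it is uniform subject to
\begin{equation}\label{eq:constraint}
v_rG_{\cS,\cT}=u_r\qquad\text{for } r=(\cS\setminus\cT,\cT).
\end{equation}
This is solvable because $w_0\ge1$ and $v_r\ne0$. The multicast message of the group is
\[
X_\cS=\sum_{\cT\in\binom\cS t}G_{\cS,\cT}\mathbf W_\cT\in\Fq^{w_i\times e}.
\]

\emph{Queries to the servers.} Fix distinct $\gamma_1,\ldots,\gamma_S\in\Fq$. For each $\cS$, $\cT$ and $j\in[e]$, form the matrix polynomial
\[
\Phi_{\cS,\cT,j}(x)=x^{\sigma+j-1}G_{\cS,\cT}+\sum_{l=0}^{\sigma-1}x^lU_{\cS,\cT,j,l},
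\]
where the matrices $U_{\cS,\cT,j,l}$ are independent and uniform. Server $s$ receives the values of these polynomials at $\gamma_s$. For each $\cS$ it broadcasts
\begin{equation}\label{eq:answer}
\sum_{\cT,j}\Phi_{\cS,\cT,j}(\gamma_s)\,\mathbf W_\cT^{(j)}\in\Fq^{w_i},
\end{equation}
where $\mathbf W^{(j)}_\cT$ is column $j$ of $\mathbf W_\cT$.

\emph{Queries to the nodes.} For a request $r=(\cK,\cT_0)$ of group $\cS$ and each $\cT\in\binom\cS t$, put
\[
\lambda_{r,\cT}=\mathbf 1\{\cT=\cT_0\}\,u_r-v_rG_{\cS,\cT}.
\]
If $\cK\cap\cT=\emptyset$, then $i=0$ and $\cT=\cT_0$, so $\lambda_{r,\cT}=0$ by~\eqref{eq:constraint}. Otherwise, draw shares $\lambda_{r,\cT,c}$ for $c\in\cK\cap\cT$, uniformly subject to their sum being $\lambda_{r,\cT}$. Fresh randomness is used for each $(r,\cT)$. Node $c$ receives its shares. For each request $r$ of a user $\cK\ni c$, it returns the $e$ symbols
\[
\sum_{\cT\in\binom\cS t:\;c\in\cT}\lambda_{r,\cT,c}\mathbf W_\cT .
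\]

\subsubsection*{Decoding}
The answers~\eqref{eq:answer} are $S$ values of a polynomial of degree less than $S$. Its coefficient of $x^{\sigma+j-1}$ is column $j$ of $X_\cS$, so every user learns $X_\cS$. Adding the replies of its nodes to $v_rX_\cS$, user $\cK$ obtains
\[
v_rX_\cS+\sum_\cT\lambda_{r,\cT}\mathbf W_\cT=u_r\mathbf W_{\cT_0}.
\]

\subsubsection*{Rate and Subpacketization}
Each server sends $\sum_iw_i\binom C{t+L-i}=F\rho_a(t)$ symbols. Each node-to-user link carries $Fe$ symbols.

For Theorem~\ref{thm:uncoded}, split each file into $F$ subfiles of $e$ symbols. Take $J=N$, and let row $n$ of $\mathbf W_\cT$ be subfile $\cT$ of $W_n$. Set $a=\tau$, and let $u_{(\cK,\cT)}$ be the unit vector of $d_\cK$. The placement is uncoded with $\mu=t/C$, the rate is $\beta\rho_\tau(t)$, and each link carries one file. The subpacketization is $(S-\sigma)\binom Ct$. Memory sharing, with independent randomness for the parts, keeps the link load at one file and achieves or approaches every point of $\beta\breve\rho_\tau$.

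\subsubsection*{Proof of Privacy}
Call $\cT$ \emph{exposed} to $\cH$ if $|\cT\cap\cH|>a$. When $a=\tau$, no set is exposed to an allowed coalition. So the next lemma completes the achievability in Theorem~\ref{thm:uncoded}.

\begin{lemma}\label{lem:privacy}
Let $|\cX|\le\sigma$ and $\cH\subseteq[C]$. The distribution of $(Q_\cX,P_\cH)$ depends on the requests only through the rows $u_{(\cK,\cT)}$ for which $\cT$ is exposed to $\cH$.
\end{lemma}
\begin{proof}
Any $\sigma$ values of a uniform polynomial of degree less than $\sigma$ are independent and uniform. Hence $Q_\cX$ is uniform and independent of all matrices $G_{\cS,\cT}$ and all shares.

Divide $P_\cH$ into blocks, one for each $(\cS,\cT)$. For fixed requests the blocks are independent, and block $(\cS,\cT)$ involves only rows of the form $u_{(\cK,\cT)}$. It suffices to show that this block is uniform when $\cT$ is not exposed.

Say that a request $r=(\cK,\cT_0)$ of group $\cS$ is \emph{watched} if $\cK\cap\cT\subseteq\cH$. Its user then satisfies
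\[
\cK\subseteq(\cS\setminus\cT)\cup(\cT\cap\cH),
\]
and the set on the right has at most $L-i+\min\{a,t\}$ elements. So at most $w_i$ requests are watched, and their rows $v_r$ are linearly independent. For a uniform matrix $G_{\cS,\cT}$, the corresponding products $v_rG_{\cS,\cT}$ are therefore independent and uniform.

If $i=0$, the request in~\eqref{eq:constraint} is watched and produces no shares in this block. Conditioning on its product leaves the other products independent and uniform. Thus the vectors $\lambda_{r,\cT}$ of the watched requests with $\cK\cap\cT\neq\emptyset$ are independent and uniform, and so are all their shares.

For a request that is not watched, $\cH$ misses at least one share of $\lambda_{r,\cT}$. The shares that it sees are uniform and independent of $G_{\cS,\cT}$ and of the shares of other requests. Hence the whole block is uniform.
\end{proof}

\section{Achievable Scheme in Theorem~\ref{thm:coded}}\label{sec:scheme2}

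The first scheme protects each subfile against a coalition of $\tau$ nodes that all store it. A fixed coalition, however, meets a typical set $\cT$ in only about $\tau t/C$ nodes. We now use a smaller threshold $a$ and let a small fraction of the sets be exposed. These sets play the role of the colluding locations in the coded PIR scheme of~\cite{FGHK}, which we run on top of the delivery in Section~\ref{sec:scheme1}.

Put
\[
\theta=pF,\qquad k=\Big\lceil\frac{tF}{C\mu}\Big\rceil,\qquad b=F-k-\theta+1 .
\]
Then $b>\eta F>0$, and $b,k\le F$. Number the sets $\cT$ by the residues modulo $F$, and give them distinct points $\alpha_\cT\in\Fq$.

\textbf{Placement Phase}: A file has $kbe$ symbols. Regard $W_n$ as $b$ polynomials $W_{n,1}(x),\ldots,W_{n,b}(x)$ of degree less than $k$, with coefficients in $\Fq^e$. Take $J=Nb$, and let row $(n,l)$ of $\mathbf W_\cT$ be $W_{n,l}(\alpha_\cT)$. Each node belongs to $tF/C$ sets, so it stores a fraction $tF/(Ck)\le\mu$ of the library.

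\textbf{Delivery Phase}: Run $k$ independent copies of the delivery in Section~\ref{sec:scheme1} in parallel, with threshold $a$. In copy $j\in[k]$, draw for each $\cK$, $n$ and $l$ an independent uniform polynomial $z_{\cK,n,l}\in\Fq[x]$ of degree less than $\theta$. This polynomial is zero if $\theta=0$. Entry $(n,l)$ of $u_{(\cK,\cT)}$ is
\[
z_{\cK,n,l}(\alpha_\cT)+\mathbf 1\{n=d_\cK\text{ and $\cT$ has number }l+j\}.
\]

\subsubsection*{Decoding}
In copy $j$, user $\cK$ obtains for each $\cT$ the value at $\alpha_\cT$ of
\[
\Psi(x)=\sum_{n,l}z_{\cK,n,l}(x)W_{n,l}(x),
\]
with $W_{d_\cK,l}(\alpha_\cT)$ added if $\cT$ has number $l+j$ for some $l\in[b]$. The remaining $F-b=k+\theta-1$ values determine $\Psi$, whose degree is at most $k+\theta-2$. Subtracting $\Psi$ gives one value of each polynomial $W_{d_\cK,l}$. The $k$ copies give its values at $k$ distinct points, so the user recovers its file.

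\subsubsection*{Rate}
The rate is $kSF\rho_a(t)/(kbe)\le\beta\rho_a(t)/\eta$. Each node-to-user link carries $kFe/(kbe)\le1/\eta$ files.

\subsubsection*{Proof of Privacy}
At most $\theta$ sets are exposed to a coalition of at most $\tau$ nodes. The values of the polynomials $z_{\cK,n,l}$ at the corresponding points are independent and uniform. Hence the rows $u_{(\cK,\cT)}$ for exposed $\cT$ are jointly uniform for every $\bd$. By Lemma~\ref{lem:privacy}, the coalition's queries in each copy have a distribution that does not depend on $\bd$. The copies are independent given $\bd$, so the scheme is private. This proves~\eqref{eq:codedup}.

\section{Lower Bounds in Theorems~\ref{thm:uncoded} and~\ref{thm:coded}}\label{sec:converse}

Fix a scheme of rate $R$, with $N\ge K$. Both claimed bounds are at most $\beta K$, so we may assume $R\le\beta K$. Let $\bd$ be uniform over the demand vectors with distinct entries, independently of the files and $\Theta$. Let $\cX$ consist of $\sigma$ servers with the largest values of $H(A_s\mid Q_s,\bd)$. Then
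\begin{equation}\label{eq:rest}
H(A_{[S]}\mid A_\cX,\Theta,\bd)\le\sum_{s\notin\cX}H(A_s\mid Q_s,\bd)\le R/\beta .
\end{equation}
Write $Y_c$ for all the replies of node $c$, of which there are at most $K$.

\subsection{Two lemmas for any access topology}

List some or all of the users, and write $d_j$ for the demand of the $j$th. Choose sets $\cU_1\subseteq\cU_2\subseteq\cdots\subseteq[C]$ such that $\cU_j$ contains the nodes of user $j$. Put $W_{<j}=(W_{d_1},\ldots,W_{d_{j-1}})$ and
\[
h_j=H(W_{d_j}\mid W_{<j},A_\cX,Y_{\cU_j},\Theta,\bd).
\]

\begin{lemma}\label{lem:chain}
$R/\beta\ge\sum_jh_j$.
\end{lemma}
\begin{proof}
Let $E_j=(W_{<j+1},A_\cX,Y_{\cU_j},\Theta,\bd)$, with $\cU_0=\emptyset$. User $j$ decodes from $A_{[S]}$, $Y_{\cU_j}$, $\Theta$ and $\bd$. Therefore
\[
H(A_{[S]}\mid E_{j-1})\ge H(A_{[S]}\mid E_{j-1},Y_{\cU_j})=H(A_{[S]},W_{d_j}\mid E_{j-1},Y_{\cU_j})=h_j+H(A_{[S]}\mid E_j).
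\]
Sum over $j$ and use~\eqref{eq:rest}.
\end{proof}

The next lemma is the only place where privacy is used. A coalition's answers are short and do not depend on the demands, so they say little about a randomly chosen demanded file.

\begin{lemma}\label{lem:leak}
For each $n$, let $V_n$ be a fixed subset of the symbols of $W_n$. Let $\bar V$ consist of all library symbols outside $V_1,\ldots,V_N$. Let $Z$ be any function of the library, and let $|\cH|\le\tau$. Then
\[
H(V_{d_j}\mid\bar V,W_{<j},A_\cX,Y_\cH,Z,\Theta,\bd)\ge\frac1N\sum_{n=1}^NH(V_n)-\frac{R+\tau KD+H(Z)}{N-K+1}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma=(Q_\cX,P_\cH)$. When $\Gamma=g$, the answers $(A_\cX,Y_\cH)$ are a fixed function $O_g$ of the library. The library is independent of $(\Theta,\bd)$, so the left side equals $\mathbb E\,\varphi(\Gamma,d_1,\ldots,d_j)$, where
\[
\varphi(g,n_1,\ldots,n_j)=H(V_{n_j}\mid\bar V,W_{n_1},\ldots,W_{n_{j-1}},O_g,Z).
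\]
Fix $g$ and distinct $n_1,\ldots,n_{j-1}$. For the other $N-j+1$ indices $n$, the variables $V_n$ are independent of one another and of $(\bar V,W_{n_1},\ldots,W_{n_{j-1}})$. Their conditional mutual informations with $(O_g,Z)$ therefore add up to at most $H(O_g,Z)$. That is,
\[
\sum_{n\notin\{n_1,\ldots,n_{j-1}\}}\big[H(V_n)-\varphi(g,n_1,\ldots,n_{j-1},n)\big]\le H(O_g)+H(Z).
\]
By privacy, $\Gamma$ is independent of $\bd$. So, given $\Gamma$ and $d_1,\ldots,d_{j-1}$, the index $d_j$ is uniform over these $N-j+1$ values. Divide by $N-j+1$ and take expectations. The claim follows because $d_j$ is uniform on $[N]$ and the average of $H(O_g)$ over $g$ is $H(A_\cX,Y_\cH\mid\Gamma)\le R+\tau KD$.
\end{proof}

For the rest of this section, list all $K$ users in increasing order of their largest node. If that node is $m$ for user $j$, take $\cU_j=[m]$. There are $\binom{m-1}{L-1}$ such users.

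\subsection{Uncoded placement}

Let $x_\cT$ be the fraction of the library stored at exactly the nodes in $\cT\subseteq[C]$. Then $\sum_\cT x_\cT=1$ and $\sum_\cT|\cT|x_\cT\le C\mu$.

Fix a user $j$ with $\cU_j=[m]$. For $\cH\subseteq[m]$, let $V_n^\cH$ consist of the symbols of $W_n$ whose set of storing nodes meets $[m]$ exactly in $\cH$. Let $\bar V^\cH$ be the rest of the library outside $V_1^\cH,\ldots,V_N^\cH$. The parts $V^\cH_{d_j}$ partition $W_{d_j}$. By the chain rule, and since conditioning reduces entropy,
\[
h_j\ge\sum_{\cH\subseteq[m],\,|\cH|\le\tau}H\big(V_{d_j}^\cH\mid\bar V^\cH,W_{<j},A_\cX,Y_{[m]},\Theta,\bd\big).
\]
A node in $[m]\setminus\cH$ stores only symbols of $\bar V^\cH$. Its replies are thus determined by $(\bar V^\cH,\Theta,\bd)$. So we may replace $Y_{[m]}$ by $Y_\cH$ in the term for $\cH$. Although $[m]$ may be much larger than an allowed coalition, each term now involves at most $\tau$ nodes. Lemma~\ref{lem:leak}, with $Z$ constant, gives
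\[
h_j\ge\sum_{\cT:\,|\cT\cap[m]|\le\tau}x_\cT-\frac{\Lambda K(\beta+\tau D)}{N-K+1}.
\]
For $N\ge2K$, Lemma~\ref{lem:chain} now yields
\[
\frac R\beta\ge\sum_\cT x_\cT\sum_{m=L}^C\binom{m-1}{L-1}\mathbf 1\{|\cT\cap[m]|\le\tau\}-\frac{2K^2\Lambda(\beta+\tau D)}N .
\]
This holds for every numbering of the nodes. Averaging over the $C!$ numberings turns the inner sum into $\rho_\tau(|\cT|)$, by Lemma~\ref{lem:count} below. Since $\breve\rho_\tau$ is convex and nonincreasing,
\[
\sum_\cT x_\cT\rho_\tau(|\cT|)\ge\breve\rho_\tau\Big(\sum_\cT|\cT|x_\cT\Big)\ge\breve\rho_\tau(C\mu).
\]
This proves the lower bound in Theorem~\ref{thm:uncoded}.

\subsection{Arbitrary placement}

For a user with $\cU_j=[m]$, apply Lemma~\ref{lem:leak} with $V_n=W_n$, $\cH=[\min\{m,\tau\}]$ and $Z=Z_{[m]\setminus\cH}$. The replies of the nodes in $[m]\setminus\cH$ are determined by $(Z,\Theta,\bd)$. Hence
\begin{equation}\label{eq:hj}
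h_j\ge\Big(1-\frac{R+\tau KD+(m-\tau)^+\mu N}{N-K+1}\Big)^+ .
\end{equation}
When $D=o(N)$, the right side tends to $(1-(m-\tau)^+\mu)^+$, uniformly over schemes with $R\le\beta K$. Lemma~\ref{lem:chain} gives~\eqref{eq:codedlow}.

\subsection{Proving the expression for $\rho_a(t)$}

It remains to show that the count in the converse equals the count in the scheme.

\begin{lemma}\label{lem:count}
If $\cT$ is uniform on $\binom{[C]}t$, then
\[
\rho_a(t)=\sum_{m=L}^C\binom{m-1}{L-1}\Pr\{|\cT\cap[m]|\le a\}.
\]
In particular, $\rho_a$ is nonincreasing, and $\rho_a(t)=K$ for $t\le a$.
\end{lemma}
\begin{proof}
Let $a'=\min\{a,t\}$. The right side, multiplied by $\binom Ct$, counts the pairs $(\cK,\cT)$ with $|\cT\cap[\max\cK]|\le a'$. Fix their union $\cS$, of size $t+L-i$. Since $\cK\setminus\cT$ has $L-i$ elements,
\[
|\cS\cap[\max\cK]|=L-i+|\cT\cap[\max\cK]| .
\]
So the condition says that $\cK$ lies among the $L+a'-i$ smallest elements of $\cS$. There are $\binom{L+a'-i}L$ such users, and each has $\binom Li$ choices of $\cT$. Summing over $\cS$ gives~\eqref{eq:rho}. Monotonicity follows because adding a random element to $\cT$ cannot decrease $|\cT\cap[m]|$. For $t\le a$, every probability is one.
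\end{proof}

\section{Cyclic Wraparound Cache Access}\label{sec:cyclic}

Here $K=C$. For the upper bound, let user $j$ query node $j$ only. This is the network of Section~\ref{sec:model} with $L=1$. Part 2 of Theorem~\ref{thm:asym} gives $R^{\rm cyc}_\infty\le(1+o(1))\beta\tau$, uniformly in $C$.

For the lower bound, $\tau\ge\tau\mu\to\infty$, so we may assume $\tau\ge L$. Users $1,\ldots,\tau-L+1$ have all their nodes in $[\tau]$. List only these users, and take $\cU_j=[\tau]$ for each. Lemmas~\ref{lem:chain} and~\ref{lem:leak} do not depend on the topology, so~\eqref{eq:hj} holds with $m=\tau$. Letting $N\to\infty$ gives $R^{\rm cyc}_\infty\ge\beta(\tau-L+1)$. This proves Theorem~\ref{thm:cyclic}.

\end{document}
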